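# One Half Is Out of Reach for Submodular Coverage with Spanning Tree Dispersion, Assuming Almost-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

In the summarization framework of (Dasgupta et al., 2013), one selects $k$ of $n$ sentences to maximize a monotone submodular function plus a dispersion function. For two of its three dispersion functions, greedy algorithms attain half of the optimum. We show that no polynomial-time algorithm does so for the third, the cost of a minimum spanning tree. The result assumes Almost-ETH, the hypothesis that 3SAT on $v$ variables needs time $2^{v^{1-o(1)}}$, and it holds for explicitly given coverage functions. Under the same hypothesis, a polynomial-time algorithm that accesses the submodular function through $O(n^c)$ value queries has ratio at most $1/2-\Omega(1/c)$. To our knowledge, earlier hardness results excluded only ratios above $1/2$.

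## 1 Introduction

An extractive summary should cover its source without repeating itself. Dasgupta et al. (2013) model the first goal by a monotone submodular *coverage* function $g$ and the second by a *dispersion* function $h$ of the distances between the chosen sentences. They maximize $f=g+\delta h$ over sets of $k$ sentences, where $h$ is the sum of the distances ($h_{\rm s}$), the smallest distance ($h_{\rm m}$), or the cost of a minimum spanning tree ($h_{\rm t}$). Their main theorem gives approximation ratios $1/2$, $1/4$, and $1/(3\log k)$, respectively. They also observe that optimizing the two terms separately gives a constant ratio in each case.

How far can these guarantees be raised? For $h_{\rm s}$ and $h_{\rm m}$ the ratio $1/2$ is now attained by greedy algorithms. For $h_{\rm t}$, which gave the best comment summaries in their experiments, the known barrier is also $1/2$: larger constant ratios are NP-hard even when $g\equiv0$ (Halldórsson et al., 1999). Coverage alone can be approximated within $1-1/e$, which is well above $1/2$. It is therefore natural to expect that a better algorithm would bring $h_{\rm t}$ level with the other two measures.

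We show that this is false under Almost-ETH. No polynomial-time algorithm has ratio $1/2$ for $g+\delta h_{\rm t}$, even when $g$ is an explicit set coverage function. Keeping the factor $1/2$ on the dispersion term rules out even a factor $0.48$ on the coverage term. When $g$ is given by a value oracle, every polynomial-time algorithm misses $1/2$ by a constant: with $O(n^c)$ queries its ratio is at most $1/2-\Omega(1/c)$. Our constant is small and shrinks with $c$, so we do not exclude a separate $(1/2-\epsilon)$-approximation for each fixed $\epsilon$. We show that such algorithms would need $n^{\Omega(1/\epsilon)}$ queries.

The idea of the proof is that a spanning tree can impose fixed costs. We build a metric in which a summary pays, in lost dispersion, one price for each group of sentences that it uses and another for each sentence. The two prices act like two nested budgets. Under nested budgets the hardness of coverage applies twice, and the attainable fraction falls from $1-1/e$ to
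$$1-e^{-(1-1/e)}\approx0.4685<1/2 .$$
The main work is to impose these prices while keeping the entire dispersion term hard to within a factor of two, since slack there would swamp the loss in coverage.

## 2 Related Work

Maximizing $h_{\rm t}$ alone is the remote-MST problem. Halldórsson et al. (1999) gave a $1/4$-approximation and the hardness result above, which is the closest earlier lower bound. Its underlying device, placing points at distance 1 or 2 according to an independent set instance, is one ingredient of our construction. Chandra and Halldórsson (2001) treat other dispersion measures. Böhm et al. (2023) show that Steiner tree costs can be a logarithmic factor away from every submodular function.

For $g+\delta h_{\rm s}$, the ratio $1/2$ is due to Borodin et al. (2012); see (Abboud et al., 2022) for lower bounds and a quasi-polynomial algorithm. For $g+\delta h_{\rm m}$ with at most $k$ points, Fahrbach et al. (2024) give a threshold greedy algorithm with ratio essentially $1/2$. They also prove hardness at $0.5584$ by putting a metric on the coverage instances of (Feige, 1998).

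We use the reductions of Feige (1998), Zuckerman (2007), and Manurangsi (2026) as black boxes. The hidden-set functions in Section 4.2 follow the method of (Nemhauser and Wolsey, 1978). The number $1-e^{-(1-1/e)}$ is familiar as the guarantee of a greedy algorithm whose steps are themselves $(1-1/e)$-approximate (Goundan and Schulz, 2007).

## 3 The Reduction

In this section we turn a 3SAT formula into a summarization instance. One component of the instance is left as a parameter and is chosen in Section 4.

### 3.1 Preliminaries

An instance consists of a metric space $(U,d)$ with $n$ points, an integer $k$, a number $\delta\ge0$, and a non-negative monotone submodular function $g$ on $U$. A *summary* is a set $S\subseteq U$ of size $k$. Its value is
$$f(S)=g(S)+\delta h_{\rm t}(S),$$
where $h_{\rm t}(S)$ is the cost of a minimum spanning tree of $S$. Algorithms are deterministic until Section 4.3. We write $\alpha(\cdot)$ for the independence number of a graph, and logarithms are binary.

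Throughout, $\varphi$ is a 3SAT formula with $v$ clauses, and $v$ is sufficiently large. Call a procedure *fast* if it runs in time $2^{O(v^{1-\epsilon})}$ for some constant $\epsilon>0$. *Almost-ETH* states that no fast procedure decides 3SAT. Counting variables in place of clauses gives the same hypothesis (Manurangsi, 2026, Hypothesis 3 and Lemma 4). We do not need the stronger Exponential Time Hypothesis, which that paper reports as refuted.

We use three known reductions.

**Fact 1** (Feige, 1998; in this form, Ezra et al., 2024, Proposition 3.2). *Let $\xi=10^{-4}$. There are an integer constant $q$ and a polynomial-time reduction from $\varphi$ to an integer $\kappa$ and subsets $F_1,\dots,F_s$ of a set $\Omega$, with $s=q\kappa$, such that:*

*(i) if $\varphi$ is satisfiable, then some $\kappa$ of the sets cover $\Omega$;*

*(ii) otherwise, for every $\ell$, any $\ell$ of the sets cover at most a $1-e^{-\ell/\kappa}+\xi$ fraction of $\Omega$.*

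The cited proposition gives (ii) for $\ell\le10\kappa$, and for larger $\ell$ it is trivial. In Feige's construction there is one set for each prover, question, and answer. The answers have constant length, and $\kappa$ is the number of prover–question pairs. Hence $s=O(\kappa)$, and adding empty sets gives $s=q\kappa$.

**Fact 2** (Dinur, 2007; Manurangsi, 2026, Theorems 6 and 7). *For every rational $\sigma\in(0,1/5)$ there is a fast reduction from $\varphi$ to a graph $\Gamma$ on $N$ vertices and an integer $K$, with $2\le K\le N$ and $2^{v^{1-\sigma}}\le N\le2^{v^{1-\sigma/2}}$, such that:*

*(i) if $\varphi$ is satisfiable, then $\Gamma$ has a $K$-clique;*

*(ii) otherwise, any $K$ vertices span at most $\theta\binom K2$ edges, where $\theta=2^{-v^{1-5\sigma}}$.*

To obtain these parameters, take Dinur's gap formula, repeated on disjoint variables if necessary, so that it has $v'$ variables with $v\le v'\le v\,{\rm polylog}\,v$. Apply Theorem 7 with $\ell=\lceil v'^{\,1-\sigma}\rceil$. It gives $N=2^\ell\binom{v'}\ell$, $K=\binom{v'}\ell$, and density $2^{-\Omega(\ell^4/v'^3)}$.

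**Fact 3** (Khot, 2001, derandomized by Zuckerman, 2007). *There are constants $\gamma\in(0,1)$ and $b\ge1$ and a deterministic reduction that maps a formula of length $L$, in time $2^{(\log L)^b}$, to a graph $W_0$ on $M\ge L$ vertices such that:*

*(i) if the formula is satisfiable, then $\alpha(W_0)\ge M/2^{(\log M)^{1-\gamma}}$;*

*(ii) otherwise, $\alpha(W_0)\le2^{(\log M)^{1-\gamma}}$.*

This is the gap reduction behind their quasi-polynomial hardness of clique, stated for the complement graph.

### 3.2 A graph with tests

We first merge Facts 2 and 3 into one object. It is a graph $Z$ with a set $\mathcal H$ of *tests*, where each vertex of $Z$ *touches* some of the tests. Fix $\zeta=1/(1000q)$.

**Lemma 4.** *There is a fast reduction from $\varphi$ to such a pair $(Z,\mathcal H)$ and integers $N\ge2^{\sqrt v}$ and $p\ge N^8$, with $1\le|\mathcal H|\le N^3$, such that:*

*(i) if $\varphi$ is satisfiable, then $Z$ has an independent set $I$ of size $2p$ such that $I$ and its neighbors together touch at most a $\zeta$ fraction of the tests;*

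*(ii) otherwise, $\alpha(Z)\le N^3$, and every set of at least $p/2$ vertices touches at least a $1-\zeta$ fraction of the tests.*

*Proof.* Let $\tau=1/(3b)$, fix a positive rational $\sigma\le\tau\gamma/6$, and take $\Gamma,N,K,\theta$ from Fact 2. Pad $\varphi$ to length $\Theta(2^{v^\tau})$, and at least $2^{v^\tau}$, by repeating clauses. Fact 3 then gives, in time at most $2^{\sqrt v}$, a graph $W_0$ with $2^{v^\tau}\le M\le N$.

Let $W$ be the smallest lexicographic power of $W_0$ with at least $N^{10}$ vertices, so $|W|\le N^{11}$. Put $Q=2^{\lceil v^{1-6\sigma}\rceil}$. Since $(\log M)^{-\gamma}\le v^{-6\sigma}$ and $\log|W|\le v$, we have $|W|^{(\log M)^{-\gamma}}\le Q$. Independence numbers multiply under lexicographic products. Thus $\alpha(W)\ge|W|/Q$ if $\varphi$ is satisfiable, and $\alpha(W)\le Q$ otherwise. Note that $Q\le N$ and $\theta Q=o(1)$.

Let $Z$ be the disjoint union of copies $W_e$ of $W$, one for each edge $e$ of $\Gamma$. Set
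$$p=\left\lfloor\frac12\binom K2\left\lfloor\frac{|W|}Q\right\rfloor\right\rfloor\ \ge\ \binom K2\frac{|W|}{8Q}\ \ge\ N^8 .$$

Choose a prime $P\in[N/\zeta,2N/\zeta]$ and view the vertices of $\Gamma$ as elements of $\mathbb F_P$. Let $t=\lfloor\zeta P/K\rfloor\ge1$, so that $\zeta/(2K)\le t/P\le\zeta/K$. For each $(a_0,a_1)\in\mathbb F_P^2$ we have one test, the set of vertices $x$ of $\Gamma$ with $a_0+a_1x\in\{0,\dots,t-1\}$. There are $P^2\le N^3$ tests, counted with multiplicity. A vertex of $W_e$ touches a test if the test contains an endpoint of $e$.

To prove (i), take a $K$-clique of $\Gamma$ and choose $I$ inside the copies $W_e$ of its edges. The neighbors of $I$ lie in the same copies. Every test touched by these copies meets the clique, and at most a $Kt/P\le\zeta$ fraction of the tests do so.

To prove (ii), first note that $\alpha(Z)\le N^2Q\le N^3$. A set of at least $p/2$ vertices meets at least $\binom K2/(16Q)$ copies $W_e$. Let $Y$ be the set of endpoints of the corresponding edges. By averaging, every set of at least $K$ vertices of $\Gamma$ has edge density at most $\theta$. If $|Y|<2K/\zeta^2$, then $Y$ spans at most
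$$\theta\binom{\max(|Y|,K)}2\le\frac{2\theta K^2}{\zeta^4}\le\frac{8\theta}{\zeta^4}\binom K2$$
edges, contradicting $\theta Q=o(1)$. So $|Y|\ge2K/\zeta^2$.

For a uniformly random test $H$, the variable $|H\cap Y|$ has mean at least $1/\zeta$. By pairwise independence, its variance is at most its mean. Chebyshev's inequality gives $\Pr[H\cap Y=\emptyset]\le\zeta$. □

If $|Z|<2p$, then $\varphi$ is unsatisfiable and nothing remains to be decided. We therefore assume $|Z|\ge2p$.

### 3.3 Construction

Apply Fact 1 and Lemma 4 to the same formula $\varphi$. The parameters of the construction are a set $\Lambda$ of *labels*, a positive integer $m\le v^{O(1)}$, and a monotone submodular function $\psi:2^\Lambda\to[0,1]$. We use the two prices
$$\beta=0.141,\qquad\mu=0.196 .$$

Let $T$ be the largest multiple of $|\mathcal H|$ with $50msT\le p$. Since $m$ and $s$ are polynomial in $v$, we have $T\ge p/(100ms)\ge N^7$. List the tests as $H_1,\dots,H_T$, each appearing equally often.

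The set $U$ has three kinds of points:

- an *anchor* for each vertex of $Z$;
- a *guard* $(i,j)$ for each $i\in[s]$ and $j\in[T]$;
- a *site* $(i,j,z,\lambda)$ for each $i\in[s]$, $j\in[T]$, $z\in Z$, and $\lambda\in\Lambda$.

We join distinct points by the following edges.

| Endpoints | Condition | Length |
|---|---|---|
| anchors $z$ and $z'$ | $zz'$ is an edge of $Z$ | $1$ |
| anchor $z$ and guard $(i,j)$ | $z$ touches $H_j$ | $1+\beta$ |
| guard $(i,j)$ and site $(i,j,z,\lambda)$ | always | $1$ |
| sites $(i,j,z,\lambda)$ and $(i,j',z',\lambda')$ | $z=z'$, or $zz'$ is an edge of $Z$ | $1-\mu/m$ |

Let $d$ be the minimum of 3 and the shortest path distance, and let $\delta=1$. (To have similarities in $[0,1]$, as in the original framework, use the similarity $1-d/3$ and $\delta=3$.)

For $S\subseteq U$, let $S_{ij}$ be the set of labels of the sites $(i,j,\cdot,\cdot)$ in $S$. Call the pair $(i,j)$ *open* if $S_{ij}\neq\emptyset$. With $\omega$ uniform in $\Omega$, define
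$$g(S)=\kappa\sum_{j=1}^T\mathbb E_\omega\ \psi\Big(\bigcup_{i:\,\omega\in F_i}S_{ij}\Big).$$
Each term applies $\psi$ to the labels of the points of $S$ in a fixed set of sites. Hence $g$ is non-negative, monotone, and submodular, and $g\le\kappa T$.

Finally, define the summary size $k$ and a baseline value $D$ by
$$k=p+(\kappa m+s-\kappa)T,\qquad D=k+\beta sT .$$
The choice of $T$ gives
$$p+sT\le k\le2p\le n,\qquad D\le103\,qm\,\kappa T.\tag{1}$$

Informally, an anchor contributes 1 to the spanning tree and a site contributes $\mu/m$ less. A guard contributes $\beta$ more than an anchor, unless its pair is open. These differences are the two prices.

We need two properties of $\psi$. It is *strong* if $\psi(A)\ge0.99$ for some set $A$ of $m$ labels. It is *weak* if there is a random set $R\subseteq\Lambda$ such that, for every $B\subseteq\Lambda$,
$$\psi(B)\le\Pr[B\cap R\ne\emptyset]\le1-e^{-|B|/m}+\xi .$$

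### 3.4 Analysis

We first show that a satisfying assignment yields a summary in which every point contributes twice the amount just described.

**Lemma 5.** *If $\varphi$ is satisfiable and $\psi$ is strong, then some summary $O$ has*
$$g(O)\ge0.99\,\kappa T\qquad\text{and}\qquad\tfrac12h_{\rm t}(O)\ge D-0.338\,\kappa T .$$

*Proof.* Let $X\subseteq[s]$ index $\kappa$ sets that cover $\Omega$. Let $A$ witness that $\psi$ is strong, and take $I$ from Lemma 4. Call $j$ *spoiled* if $H_j$ is touched by a vertex of $I$ or by a neighbor of one. At most $\zeta T$ indices are spoiled. Since $mT\le p$, we can fix an injection $z:[T]\times A\to I$. Let $O$ consist of:

- the sites $(i,j,z(j,\lambda),\lambda)$ with $i\in X$, $j\in[T]$, and $\lambda\in A$;
- the guards $(i,j)$ with $i\notin X$ and $j$ not spoiled;
- enough anchors from $I$ to bring the size to $k$.

Between $p$ and $2p$ anchors are needed, so this is possible. Every $\omega$ lies in some $F_i$ with $i\in X$, and $O_{ij}=A$ for such $i$. Hence $g(O)\ge0.99\kappa T$.

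Define $r(x)$ to be $1$ for an anchor, $1+\beta$ for a guard, and $1-\mu/m$ for a site. We claim that
$$d(x,x')\ge2r(x)\qquad\text{for all distinct }x,x'\in O.\tag{2}$$
A path with three or more edges has length at least $3(1-\mu)>2(1+\beta)$, and the truncation at 3 is harmless. So only paths with one or two edges matter.

No edge joins two points of $O$. The anchors of $O$ lie in the independent set $I$. Two sites of $O$ with the same $i$ use distinct vertices of $I$. A guard $(i,j)\in O$ has no adjacent site in $O$ because $i\notin X$, and no adjacent anchor in $O$ because $j$ is not spoiled.

Now consider a path $x,u,x'$ with $u\in U$.

- If $x$ is a site, the claim holds because every edge has length at least $1-\mu/m$.
- If $x$ is an anchor, then $u$ is an anchor or a guard, and every edge at $u$ has length at least 1.
- Suppose $x$ is the guard $(i,j)$. If $u$ were a site, its other neighbors would be sites with first coordinate $i\notin X$, and none of these is in $O$. So $u$ is an anchor that touches $H_j$. As $j$ is not spoiled, $u$ has no neighbor in $I$. Hence $x'$ is a guard, and the path has length $2(1+\beta)$.

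This proves (2). Root a minimum spanning tree of $O$ at an anchor, and charge each other point the edge to its parent. Since $O$ has $\kappa mT$ sites and at least $(s-\kappa)T-\zeta sT$ guards,
$$\tfrac12h_{\rm t}(O)\ \ge\ \sum_{x\in O}r(x)-1\ \ge\ k+\beta(s-\kappa)T-\beta\zeta sT-\mu\kappa T-1 .$$
As $\zeta s=\kappa/1000$, the right side equals $D-0.337141\,\kappa T-1$, which is at least $D-0.338\,\kappa T$. □

Next we show that, in the unsatisfiable case, the two prices pay for most of the coverage of any set.

**Lemma 6.** *Suppose $\varphi$ is unsatisfiable and $\psi$ is weak. If $S\subseteq U$ has $y$ open pairs and contains $w$ sites, then*
$$g(S)\le0.133\,\kappa T+\beta y+\mu w/m .$$

*Proof.* By concavity, for all real $a$ and $x$,
$$1-e^{-x}\le1-(1+a)e^{-a}+e^{-a}x.\tag{3}$$
Fix $j$. Let $R$ witness that $\psi$ is weak, and let $J=\{i:S_{ij}\cap R\ne\emptyset\}$. By weakness and (3) with $a=1$,
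$$\mathbb E|J|\le\sum_{i:\,(i,j)\text{ open}}\Big(1-\frac2e+\xi+\frac{|S_{ij}|}{em}\Big).\tag{4}$$
Now put $a=1-1/e$. Using weakness, then Fact 1(ii), and then (3), the $j$th term of $g(S)$ is at most
$$\begin{aligned}\kappa\,\mathbb E_R\Pr_\omega\Big[\omega\in\bigcup_{i\in J}F_i\Big]&\le\kappa\,\mathbb E_R\big[1-e^{-|J|/\kappa}+\xi\big]\\&\le\kappa\big(1-(1+a)e^{-a}+\xi\big)+e^{-a}\,\mathbb E|J| .\end{aligned}$$
Substitute (4), sum over $j$, and use $\sum_{i,j}|S_{ij}|\le w$. The lemma follows because $e^{-a}=0.53146\ldots$ gives
$$1-(1+a)e^{-a}+\xi<0.133,\qquad e^{-a}\Big(1-\frac2e+\xi\Big)<\beta,\qquad\frac{e^{-a}}e<\mu .\qquad\square$$

It remains to check that the spanning tree does collect these prices.

**Lemma 7.** *If $\varphi$ is unsatisfiable and $\psi$ is weak, then every summary $S$ has $f(S)\le D+0.137\,\kappa T$.*

*Proof.* Let $y$ and $w$ be as in Lemma 6. Let $u$ be the number of indices $j$ for which no anchor of $S$ touches $H_j$. We build a forest on $S$ in three steps.

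First, take a spanning forest of the graph induced on the anchors of $S$. One vertex from each component forms an independent set, so there are at most $\alpha(Z)\le N^3$ components.

Second, for each $i$, take a spanning forest of the graph induced on the sites of $S$ with first coordinate $i$. Pairwise non-adjacent sites of this kind use distinct, non-adjacent vertices of $Z$. So each $i$ contributes at most $N^3$ components.

Third, consider each guard $(i,j)\in S$. If $(i,j)$ is open, attach the guard to a site of $S$ at cost 1. Otherwise, if an anchor of $S$ touches $H_j$, attach the guard to that anchor at cost $1+\beta$; this happens at most $sT-y$ times. The remaining guards, at most $su$ of them, stay isolated.

The forest has cost at most $k-\mu w/m+\beta(sT-y)$ and has at most $(s+1)N^3+su$ components. Joining these costs at most 3 per component. Since $T\ge N^7$, we have $3(s+1)N^3\le0.001\,\kappa T$. Therefore
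$$h_{\rm t}(S)\le D-\beta y-\mu w/m+3su+0.001\,\kappa T.\tag{5}$$

Suppose $S$ has at least $p/2$ anchors. Then $u\le\zeta T$ by Lemma 4(ii), so $3su\le0.003\,\kappa T$. Adding Lemma 6 to (5) gives the result.

Suppose $S$ has fewer than $p/2$ anchors. It has at most $sT$ guards, so (1) gives $w\ge p/2\ge25msT$, and hence $\mu w/m\ge4.9\,sT$. On the other hand, $g(S)+3su\le\kappa T+3sT\le4sT$. So (5) gives $f(S)\le D+0.001\,\kappa T$. □

We record the resulting gap.

**Lemma 8.** *Let $\eta=1/(20000\,qm)$. For the summary $O$ of Lemma 5, both $(\frac12-\eta)f(O)$ and $0.48\,g(O)+\frac12h_{\rm t}(O)$ exceed $D+0.137\,\kappa T$.*

*Proof.* Lemma 5 gives $\frac12f(O)\ge D+0.157\,\kappa T$. By (1),
$$(\tfrac12-\eta)f(O)\ \ge\ D+0.157\,\kappa T-2\eta\cdot104\,qm\,\kappa T\ =\ D+0.1466\,\kappa T .$$
The second quantity is at least $D+(0.4752-0.338)\kappa T=D+0.1372\,\kappa T$. □

## 4 Using the Reduction

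We now choose $\psi$ in two ways and obtain the main results.

### 4.1 Explicit coverage functions

An *explicit coverage function* is given by a list of weighted concepts and, for each point, the concepts it covers. Its value on $S$ is the total weight that $S$ covers.

**Theorem 9.** *Assume Almost-ETH. There is a constant $C$ such that, even when $g$ is an explicit coverage function, no polynomial-time algorithm for maximizing $f=g+\delta h_{\rm t}$ has either of the following guarantees:*

*(i) approximation ratio $\frac12-(\log n)^{-C}$;*

*(ii) an output $S$ with $f(S)\ge0.48\,g(O)+\frac12\delta h_{\rm t}(O)$ for every summary $O$.*

*In particular, there is no polynomial-time $\frac12$-approximation.*

*Proof.* We use the set system of Fact 1 a second time. Let $\Lambda=[s]$, $m=\kappa$, and $\psi(B)=|\bigcup_{\lambda\in B}F_\lambda|/|\Omega|$. If $\varphi$ is satisfiable, then $\psi$ is strong. Otherwise it is weak, with $R=\{\lambda:\omega'\in F_\lambda\}$ for a uniform $\omega'\in\Omega$.

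The function $g$ is an explicit coverage function. Its concepts are the elements of $[T]\times\Omega\times\Omega$, each of weight $\kappa/|\Omega|^2$, and the site $(i,j,z,\lambda)$ covers $\{j\}\times F_i\times F_\lambda$. Since $\kappa\le v^{O(1)}$ and $\log n\ge\sqrt v$, we have $(\log n)^{-C}\le\eta$ for a suitable constant $C$.

Run an algorithm with either guarantee on this instance, and accept if its output has value above $D+0.137\,\kappa T$. By Lemmas 7 and 8, we accept exactly when $\varphi$ is satisfiable. Building the instance and running the algorithm take time $N^{O(1)}$. This is a fast procedure for 3SAT, contradicting Almost-ETH. □

### 4.2 Value oracles

The gap $\eta$ is proportional to $1/m$. When $g$ is available only through value queries, we can take $m$ to be a constant.

**Theorem 10.** *Assume Almost-ETH. There is an absolute constant $\eta_0>0$ with the following property. For every integer $c\ge1$, no polynomial-time algorithm that accesses $g$ only through $O(n^c)$ value queries is a $(\frac12-\eta_0/c)$-approximation for $g+\delta h_{\rm t}$.*

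The running time may be a polynomial of any degree. Only the number of queries enters the bound.

*Proof.* Let $\ell=2c+1$, $m=100(\ell+1)\le400c$, and $\nu=m/(m+1)$. Set $\eta_0=1/(8\cdot10^6q)$, so that $\eta_0/c\le\eta$. Take a label set with $|\Lambda|=3sT|Z||\Omega|$. Then $n\le|\Lambda|^2=N^{O(1)}$.

For $A\subseteq\Lambda$ with $|A|\le m$, define
$$\chi_A(B)=1-\nu^{|B|-x}\Big(1-\frac x{m+1}\Big),\qquad\text{where }x=\max(0,|B\cap A|-\ell),$$
and let $\psi_A=\min(0.99,\chi_A)$. Adding a new label to $B$ increases $\chi_A$ by
$$\frac{\nu^{|B|-x}}{m+1}\quad\text{if the label is in }A,\qquad\frac{\nu^{|B|-x}}{m+1}\Big(1-\frac x{m+1}\Big)\quad\text{otherwise.}$$
Both $x$ and $|B|-x$ are non-decreasing in $B$, and $x\le m$. So these increments are non-negative and non-increasing. Thus $\chi_A$ is monotone and submodular, and so is its truncation $\psi_A$. We need three further properties.

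(a) The function $\psi_\emptyset$ is weak. Let $R$ contain each label independently with probability $1/(m+1)$. Then $\psi_\emptyset(B)\le1-\nu^{|B|}=\Pr[B\cap R\ne\emptyset]$, and $\nu\ge e^{-1/m}$.

(b) If $|A|=m$, then $\psi_A$ is strong, because $\chi_A(A)\ge1-(\ell+1)/(m+1)\ge0.99$.

(c) For fixed $B$ and a uniformly random $A$ of size $m$,
$$\Pr[\psi_A(B)\ne\psi_\emptyset(B)]\le(8m^2/|\Lambda|)^{\ell+1}.$$
Indeed, if $|B|\ge8m$, then both values are $0.99$, since $\nu^{7m}\le2^{-7}<0.01$. If $|B|<8m$, the values can differ only when $A$ contains $\ell+1$ labels of $B$. There are at most $(8m)^{\ell+1}$ choices of these labels, and each choice lies in $A$ with probability at most $(m/|\Lambda|)^{\ell+1}$.

Write $g_A$ and $f_A$ for the functions built from $\psi_A$. The metric and $k$ do not depend on $A$. Suppose an algorithm as in the theorem exists. Run it with $g_\emptyset$, and accept if its output $S$ has $f_\emptyset(S)>D+0.137\,\kappa T$. This procedure is fast. If $\varphi$ is unsatisfiable, it rejects by (a) and Lemma 7.

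Suppose $\varphi$ is satisfiable. Each value of $g_A$ is determined by the values of $\psi_A$ on at most $T|\Omega|\le|\Lambda|$ label sets, and these sets do not depend on $A$. The queries of the run and its output therefore involve $O(|\Lambda|^{2c+1})$ label sets. Since $\ell+1=2c+2$, property (c) shows that with probability $1-o(1)$ a random $A$ has $\psi_A=\psi_\emptyset$ on all of them.

Fix such an $A$. Given $g_A$, the algorithm receives the same answers and returns the same $S$, and $f_A(S)=f_\emptyset(S)$. By (b), Lemma 8, and the approximation guarantee for $f_A$, this value exceeds $D+0.137\,\kappa T$. So the procedure accepts, and it decides 3SAT, contradicting Almost-ETH. □

### 4.3 Randomization and the min measure

Both theorems extend to randomized algorithms that meet their guarantee with probability at least $2/3$, provided that Almost-ETH is assumed for randomized procedures. The procedures above never accept an unsatisfiable formula. They accept a satisfiable one with probability at least $2/3-o(1)$; for Theorem 10, choose $A$ independently of the algorithm's random bits.

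Neither theorem has an analogue for $h_{\rm s}$, by (Borodin et al., 2012), or for $h_{\rm m}$. For the latter, the threshold argument of Fahrbach et al. (2024) also works with exactly $k$ points, as we now recall. Let $O$ be optimal, and guess $\rho=h_{\rm m}(O)$ among the pairwise distances. For $k$ steps, add the point of largest marginal coverage among those at distance at least $\rho/2$ from all earlier choices.

Each choice makes at most one point of $O$ ineligible. So $O$ can be ordered such that its $i$th point is eligible at step $i$, and all $k$ steps succeed. Submodularity and the greedy rule give $g(O)\le2g(S)$ for the output $S$. Also $h_{\rm m}(S)\ge\rho/2$, so $S$ is a $1/2$-approximation.

## 5 Conclusions

Under Almost-ETH, the spanning tree measure is the only one of the three dispersion functions of (Dasgupta et al., 2013) for which summarization has no polynomial-time $1/2$-approximation. In the value oracle model, each polynomial-time algorithm misses $1/2$ by a constant that depends on its query exponent.

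Three questions remain open. The first is whether a single constant below $1/2$ bounds all polynomial-time algorithms, or whether $1/2-\epsilon$ is attainable for every fixed $\epsilon$. The second is whether the hypothesis can be weakened to ${\rm P}\ne{\rm NP}$; Lemma 4 is the only source of superpolynomial size in our reduction. The third is whether $h_{\rm t}$ alone has a $1/2$-approximation. Our proof relies on the coverage term and gives no new bound in that case.
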